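# Joint Edge-Model Sparsification Provably Learns Monotone Max-Pooling GNNs of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) of depth $D$ on a graph of degree $R$ reads about $R^D$ nodes to predict one label. The graph lottery ticket hypothesis suggests that a small subgraph and a small model suffice. The existing guarantee for joint edge-model sparsification, however, covers one hidden layer and takes the importance sampler as given. This paper proves that both parts of the ticket can be learned from node labels at every depth. The labels come from an arbitrary monotone max-pooling GNN on a random graph with finitely many feature patterns. The number of labels is polynomial in the depth, the number of patterns, the size of the ticket and an inverse margin, with no further dependence on the degree. On an explicit family with constant margin, the algorithm takes time polynomial in $D$, while kernel methods and feature-blind samplers need exponential resources. With sum-pooling in place of max-pooling, or with one negative output weight, the family becomes exponentially hard for statistical queries.

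## 1 Introduction

The cost of a deep GNN has two sources. Its receptive field grows exponentially with the number of layers, and the number of distinct neighborhoods grows faster still. Edge sparsification (Hamilton et al., 2017) addresses the first and model pruning (Frankle & Carbin, 2019) the second. Chen et al. (2021) combined them and found empirically that a sparse subgraph and subnetwork, called a *graph lottery ticket*, can match the dense model.

Zhang et al. (2023) gave the first generalization analysis of this combination, for a max-pooling GNN with one hidden layer. Their sample bound scales as $\alpha^{-2}$, where $\alpha$ is the probability that the sampled neighbors include a class-relevant node. The sampler is an input to their theorem, although finding the relevant nodes is much of the learning problem. They leave several layers to future work. The two issues are linked, because uniform sampling can make $\alpha$ exponentially small in the depth. The question is therefore whether a deep GNN can be learned at a cost set by its ticket when the ticket is unknown.

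**Contributions.** *This paper shows that monotone max-pooling GNNs of any depth are learnable in time polynomial in the size and inverse margin of their ticket.* Only output labels are used. To our knowledge, this is the first guarantee for joint sparsification beyond one hidden layer, and the first in which the sampler is learned.

The setting is node classification on a directed stochastic block model. Monotone max-pooling GNNs express rules such as "some walk of a given form starts here", together with nested conjunctions and disjunctions of such rules (Tena Cucala et al., 2023). The rule studied by Zhang et al., that some neighbor carries a given pattern, has depth and width one.

The algorithm prunes edges from the top down, and then learns and prunes neurons from the bottom up. The main difficulty is that a deep layer must be learned before anything is known about the layers above it. We show that max-pooling makes this possible: whether a message changes a hidden state can be read from a difference of two label averages.

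## 2 Graph Neural Networks: Formulation and Algorithm

### 2.1 Problem Formulation

Each node $u$ has a pattern $a_u\in[L]$. We treat patterns as observed. If the features are orthonormal patterns plus noise of norm below $\sqrt2/4$, thresholding distances at $\sqrt2/2$ recovers them.

The walks of length at most $D$ from a node form its computation tree $T$, whose root is at hop $0$. For $u$ at hop $\ell$, the GNN computes

$$
\boldsymbol z_u=\max_{w\text{ child of }u}\phi_{\ell+1}(a_u,a_w,\boldsymbol z_w)\in\mathbb R_{\ge0}^K,\qquad f(T)=\phi_0(a_{\rm root},\boldsymbol z_{\rm root})\in[0,1].\tag{1}
$$

The maximum is entrywise, and an empty maximum is $\boldsymbol 0$. The GNN is *monotone* if every $\phi_\ell$ is nondecreasing in $\boldsymbol z$. The maps are otherwise arbitrary, and so is the width $K$.

A *site* $s=(\ell,a)$ consists of a hop and a pattern. An *edge type* $e=(s,b)$ consists of the site of the parent and the pattern of the child. A *branch* is a child together with its subtree, and a *forest* is a finite multiset of branches. We write $F+F'$ for the union of forests, $T+_uF$ for $T$ with $F$ added below $u$, and $T\setminus w$ for $T$ without the branch at $w$.

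Only two properties of (1) are used. Adding a branch never decreases $f$, and duplicating a branch never changes $f$.

**The ticket.** Let $T$ be random. Define the influence of an edge type and the distance between two forests at a site by

$$
I(e)=\mathbb E\sum_{(u,w)\text{ of type }e}|f(T)-f(T\setminus w)|,\qquad
d_s(F,F')=\mathbb E\sum_{u\text{ at }s}|f(T+_uF)-f(T+_uF')|.\tag{2}
$$

Let $S^*=\{e:I(e)>0\}$, and let $T^*$ be the part of $T$ reachable from the root through types in $S^*$. Write $F\equiv F'$ if $d_s(F,F')=0$. The ticket is described by three numbers.

- The *graph size* $B$ satisfies $\mathbb E|T^*|^2\le B^2$.
- The *model size* $Q$ bounds the number of $\equiv$-classes at each site.
- The *margin* $\gamma\in(0,1]$ is a lower bound on all nonzero values in (2).

Forests with the same pooled vector are equivalent. Hence $Q\le 2^K$ for $K$ binary channels, and a redundant network can have a much smaller $Q$. There are finitely many pooled vectors, so every network (1) has a finite $Q$ and a positive $\gamma$.

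### 2.2 GNN Learning Algorithm via Joint Edge and Model Sparsification

The algorithm works in rounds, each with a fresh batch of examples $(T,y)$. The symbol $\hat{\mathbb E}$ denotes the median-of-means estimate on the current batch.

Let $U_s$ be the set of nodes at site $s$ reachable through the edge types kept so far. For an event $\mathcal E$ concerning the forest below a node, let $X_{\mathcal E}$ count the nodes of $U_s$ at which it holds. With $0/0=0$, put

$$
\hat p_s(\mathcal E)=\frac{\hat{\mathbb E}X_{\mathcal E}}{\hat{\mathbb E}|U_s|},\qquad
\hat\mu_s(\mathcal E)=\frac{\hat{\mathbb E}[yX_{\mathcal E}]}{\hat{\mathbb E}X_{\mathcal E}}.
$$

The numerator of $\hat\mu_s$ estimates the weight that one gradient step from zero gives to the unit $X_{\mathcal E}$ under a linear loss. Let $\top$ be the sure event. Set $\theta=\varepsilon/(20BLQ^3)$, and call $\mathcal E$ *frequent* if $\hat p_s(\mathcal E)\ge2\theta$.

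**Algorithm 1.** The inputs are labeled examples and $D,B,Q,\gamma,\varepsilon,\delta$. Sites at the same hop are processed in parallel.

**Edge sparsification.** For $\ell=0,\dots,D-1$, consider each type $e=(s,b)$ with $s$ at hop $\ell$. Let $N_e$ count the children of $U_s$ with pattern $b$. Keep $e$ if

$$
\hat I(e):=\hat{\mathbb E}[yN_e]-\hat\mu_s(\top)\,\hat{\mathbb E}N_e\ge\frac\gamma2,\qquad \hat{\mathbb E}|U_s|\ge\frac\gamma2,\qquad \hat{\mathbb E}N_e\le2B.\tag{3}
$$

**Model sparsification.** This stage gives *names* to forests and may leave some unnamed. A site is *active* if it has a kept outgoing type. At an inactive site, all forests get one common name. For $\ell=D-1,\dots,0$, process each active site $s$ at hop $\ell$ as follows.

1. *Symbols.* A branch of kept type has the symbol $(b,A)$ if its top node has pattern $b$ and the forest below that node has name $A$.

2. *Sampling.* Put each child into group 1 or group 2 by a fair coin. Let $Z_1,Z_2$ be the sets of symbols in the two groups, and let $Z=Z_1\cup Z_2$. Let $\Sigma=\{\sigma_1,\dots,\sigma_k\}$ list the symbols $\sigma$ for which $\{\sigma\in Z_2\}$ is frequent.

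3. *Magnitude pruning.* For an event $\mathcal E$, define
$$
\hat W_{\mathcal E}(\sigma)=\hat\mu_s(\mathcal E\cap\{\sigma\in Z_2\})-\hat\mu_s(\mathcal E),\qquad
\mathrm{Prune}(\mathcal E)=\Big\{\sigma\in\Sigma:|\hat W_{\mathcal E}(\sigma)|<\frac{\gamma}{2QB}\Big\}.
$$

4. *Transitions.* Every node starts with the running set $A_0=\mathrm{Prune}(\top)$. For $i=1,\dots,k$ and each set $A$ produced so far, let $\mathcal E_{i,A}$ be the event that the running set is $A$ and $\sigma_i\in Z_1$. If this event is frequent, record the transition $A\xrightarrow{\sigma_i}\mathrm{Prune}(\mathcal E_{i,A})$. A node with $\sigma_i\in Z_1$ follows the transition if there is one, and is otherwise *lost* from then on. Other nodes keep their running set. Let $\mathcal A_s$ be the family of distinct sets produced.

5. *Names.* Suppose all kept branches of a forest have symbols in $\Sigma$. Search from $A_0$ along recorded transitions with labels in $Z$. If the search reaches a set $A\supseteq Z$, name the forest $A$. All other forests are unnamed.

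**Return** the following max-pooling GNN $\hat f$ on the kept edges. An active site $s$ has one neuron for each $A\in\mathcal A_s$:

$$
z_u(A)=\max_{w\text{ kept child of }u}\mathbb 1\{(a_w,\mathrm{state}(w))\notin A\}.\tag{4}
$$

The state of $u$ is the least $A\in\mathcal A_s$ under inclusion with $z_u(A)=0$, or $A_0$ if no least one exists. At an inactive site it is the common name. A root at site $s$ with state $A$ outputs $\hat\mu_s(\text{the name is }A)$, estimated in one last round.

## 3 Theoretical Analysis

### 3.1 Takeaways of the Theoretical Findings

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $D$ | depth | $B$ | graph size of the ticket |
| $R$ | bound on the mean degree | $Q$ | model size of the ticket |
| $L$ | number of patterns | $\gamma$ | margin |

**(T1) The ticket sets the cost of learning.** For given $B,Q,L,\gamma$, the sample complexity is nearly linear in $D$ and independent of $R$.

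**(T2) The importance sampler is learned.** The algorithm keeps exactly the edge types that can affect a label. This corresponds to $\alpha=1$.

**(T3) Each sparsification removes a different blow-up.** Edge pruning replaces $R^D$ by $BR$. Weight pruning leaves at most $Q$ distinct neurons per node. Without it, each layer would have one state for every set of symbols from the layer below.

**(T4) Max-pooling matters computationally.** The guarantee has no statistical query analogue for sum-pooling, even with the same $B,Q,\gamma$.

### 3.2 Formal Theoretical Results

**Data model.** We assume the following.

**(A1)** The root pattern has law $\pi$. Independently for each $b$, a node with pattern $a$ at hop $\ell<D$ has $\mathrm{Poisson}(\kappa(a,b))$ children with pattern $b$. The parameters $\pi,\kappa$ are unknown, and $\sum_b\kappa(a,b)\le R$ with $R\ge1$.

**(A2)** The label $y\in\{0,1\}$ satisfies $\mathbb E[y\mid T]=f(T)$ for an unknown monotone GNN (1).

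Assumption (A1) describes the local limit of a directed stochastic block model. Throughout, we consider only trees and forests of positive probability.

**Theorem 1.** *Assume (A1) and (A2), and let $\varepsilon,\delta\in(0,1)$. Algorithm 1 uses*

$$
n=O\big(D\,B^8L^5Q^{15}(\gamma\varepsilon)^{-4}\log(2DLQ/\delta)\big)
$$

*independent examples. With probability at least $1-\delta$, the following hold.*

**(C1)** *The kept edge types are exactly $S^*$.*

**(C2)** *The network $\hat f$ has at most $Q$ pooling neurons per node, and $\mathbb E_T|\hat f(T)-f(T)|\le\varepsilon$.*

**(C3)** *Training and prediction read only edges leaving nodes of $T^*$. An example has at most $BR$ such edges in expectation. The running time is polynomial in $n$ and the number of edges read.*

The guarantee carries over to semi-supervised learning on a single graph.

**Corollary 1.** *Take $N$ vertices, of which $N_b=\pi_bN\ge N_{\min}$ have pattern $b$. Include each directed edge or loop from pattern $a$ to pattern $b$ independently with probability $1-\exp(-\kappa(a,b)/N_b)$. Draw labels independently given the graph, according to (A2). Run Algorithm 1 on $n$ uniformly random vertices. For a further uniformly random vertex with computation tree $T$,*

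$$
\mathbb E|\hat f(T)-f(T)|\le\varepsilon+\delta+9(n+1)^2R^2B^2/N_{\min}.
$$

The corollary does not require $R^D\le N$. Every receptive field may cover the whole graph.

**An explicit family.** Let $D\ge4$. Take the patterns $\{\diamond,0,1,\star\}$, a uniform $\pi$, and

$$
\kappa(a,\diamond)=D,\qquad\kappa(a,0)=\kappa(a,1)=\tfrac12,\qquad\kappa(a,\star)=1/D.
$$

A walk from the root is *marked* if it has $\diamond$ at hop $1$, bits at hops $2,\dots,D-1$, and $\star$ at hop $D$. Fix an unknown nonempty $J\subseteq\{2,\dots,D-1\}$. Let $M_0$ and $M_1$ count the marked walks whose bits at the hops in $J$ have even and odd sum. Define

$$
f_J^{\max}=\mathbb 1\{M_1\ge1\},\qquad
f_J^{\rm sum}=\mathbb 1\{M_0+2M_1\ge2\},\qquad
f_J^{\pm}=\frac{1+\mathbb 1\{M_1\ge1\}-\mathbb 1\{M_0\ge1\}}2.
$$

All three are GNNs of width two. The first is monotone with max-pooling, and the second is monotone with sum-pooling. The third has the hidden layers of the first and one negative output weight.

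**Theorem 2.** *All three families admit $B=2D^2$, $Q=4$ and $\gamma=10^{-3}$. Hence Algorithm 1 learns $f_J^{\max}$ in time polynomial in $D/\varepsilon$. In contrast:*

*(a) Fix any kernel $\mathsf k$ and $n<2^{D-4}$. For some $J$, every learner with output in $\mathrm{span}\{\mathsf k(T_i,\cdot)\}_{i\le n}$ has expected squared error at least $1/50$ on $f_J^{\max}$.*

*(b) A sampler that ignores patterns and keeps at most $r$ nodes of $T$ retains a marked walk with probability at most $rD^{-D}$.*

Part (a) covers the tangent kernel of a dense GNN of any depth.

A *statistical query* returns $\mathbb E\psi(T,y)$ within a tolerance $\tau$, for a chosen $\psi$ with values in $[-1,1]$ (Kearns, 1998).

**Theorem 3.** *Suppose a deterministic algorithm makes $q$ statistical queries and, for every $J$ and all valid answers, outputs a $[0,1]$-valued function within $1/60$ of the target in $L^1$. Then $q\ge\tau^2(2^{D-2}-401)$ in each of these cases:*

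*(a) the target is $f_J^{\rm sum}$;*

*(b) the target is $f_J^\pm$;*

*(c) the target is $f_J^{\max}$, and (A1) is replaced by a single marked walk with uniform bits.*

The three cases drop max-pooling, monotonicity and the random graph model, respectively.

### 3.3 Technical Contributions

First, the analysis does not rely on the lucky neurons of Brutzkus & Globerson (2021) and Zhang et al. (2023). Those neurons grow because a single pattern is correlated with the label. Along one walk of $f_J^{\max}$, no proper subset of the bits in $J$ is correlated with the parity.

Second, the margin only requires that exchanging two inequivalent states changes the label sufficiently often. These changes may cancel on average, and Theorem 3 shows that a constant margin alone does not make learning easy. We remove the cancellation by comparing a state with the same state plus one message. Monotonicity fixes the sign of the difference. Since duplicates do not matter, the enlarged state can be observed by conditioning.

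Third, every learned transition is exact, and a rare forest is left unnamed. An unnamed branch is treated as part of the surrounding tree in later tests, so it causes no bias. Errors therefore add across layers and do not multiply.

### 3.4 The Proof Sketch

Let $\xi=\gamma^2\theta^2/(10QB)$. Call a run *accurate* if every estimate in it satisfies

$$
|\hat{\mathbb E}X-\mathbb EX|\le(\xi/B)\,(\mathbb EX^2)^{1/2}.\tag{5}
$$

The first step shows that $\hat I(e)$ estimates the influence $I(e)$.

**Proposition 1.** *In an accurate run, the kept edge types are exactly $S^*$.*

Call the names at a site *sound* if forests with the same name are equivalent. Suppose the names one hop below $s$ are sound. Then branches with the same symbol are equivalent, and we identify a set $A\subseteq\Sigma$ with a forest containing one branch for each of its symbols. Define its closure by

$$
\mathrm{cl}(A)=\{\sigma\in\Sigma:A+\sigma\equiv A\}.
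$$

Let $\Sigma_i=\{\sigma_1,\dots,\sigma_i\}$, and let $p_s,\mu_s,W_{\mathcal E}$ be the population versions of $\hat p_s,\hat\mu_s,\hat W_{\mathcal E}$. The central step shows that the zero weights form exactly the closure.

**Proposition 2.** *Suppose the kept types are $S^*$, the site $s$ is active, and the names one hop below it are sound. Let $\mathcal E$ be an event of positive probability that is determined by $Z_1\cap\Sigma_i$ and on which $Z_1\cap\Sigma_i\equiv A$. Then*

$$
W_{\mathcal E}(\sigma)=0\quad\text{if }\sigma\in\mathrm{cl}(A),\qquad
W_{\mathcal E}(\sigma)\ge\frac\gamma{QB}\quad\text{if }\sigma\in\Sigma\setminus\mathrm{cl}(A).
$$

This is where uniform edge sampling is needed. Group 1 sets the state under test, while the remaining children supply the siblings that may be needed to reveal a difference. Dropping half of the edges preserves the class of a forest with probability at least $1/Q$, whatever the degree.

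**Proposition 3.** *In an accurate run, every site has sound names and at most $Q$ of them. The root of a fresh tree is unnamed with probability at most $\varepsilon/2$. At a named node, the state computed by (4) equals the name.*

Soundness at the root makes $f$ constant on each name, so the last round only has to estimate these constants.

## 4 Conclusions

For monotone max-pooling GNNs on random graphs, the sampler and the sparse model can be learned together at any depth, at a cost polynomial in the ticket parameters.

The result has three limits. The margin can be exponentially small for some networks, and whether the dependence on it can be removed is open. The algorithm is layerwise, with large exponents that were not optimized, and no claim is made about end-to-end SGD. Finally, (A1) requires independent directed edges, so it does not contain the data model of Zhang et al. (2023).

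# Supplementary Materials

## A Related Works

**Sparse learning for GNNs.** Zhang et al. (2023) is the closest work. The pattern model, max-pooling, the linear loss and the pairing of sampling with magnitude pruning are taken from it. Li et al. (2022) analyze graph sampling for three-layer networks near initialization, and Du et al. (2019) study the graph tangent kernel. Learned top-down samplers such as A\*Net (Zhu et al., 2023) are used in practice.

**Deep max-pooling GNNs.** Tena Cucala et al. (2023) characterize monotone max GNNs by Datalog programs. Nerem et al. (2025) and Wittig et al. (2026) prove extrapolation for networks that reach a small regularized loss on suitable training sets. Dai et al. (2026) learn max-GNN targets with random features, provided the sample contains every supported neighborhood type of depth $D$. Theorem 1 needs neither designed examples nor such coverage. On the negative side, ten Cate et al. (2022) prove distribution-free hardness for path queries, and Kiani et al. (2024) prove statistical query lower bounds for shallow GNNs.

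**Learning theory.** The identity between influence and correlation is the Margulis–Russo formula (Russo, 1981), a standard tool for learning monotone functions (O'Donnell & Servedio, 2007). The relation $\equiv$ is a Myhill–Nerode congruence, and state merging under a distinguishability parameter goes back to Ron et al. (1998). General automata are learnable with queries (Angluin, 1987) but are cryptographically hard to learn from random examples (Kearns & Valiant, 1994). Lemma 2 below rests on the standard bound on the breadth of a finite semilattice. The lower bounds use the orthogonality arguments of Blum et al. (1994) and Kamath et al. (2020).

## B Notations and Useful Lemmas

A *context* $C$ at site $s$ is a tree with a distinguished childless node at $s$. Placing the forest $F$ below that node gives $C[F]$. A node is called named if the forest below it is named.

By (A1), the forest below a node is a Poisson process on the countable set of branches. We use two standard facts.

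**Mecke equation** (Last & Penrose, 2017, Theorem 4.1). For a Poisson process $H$ with intensity $\lambda$ and a function $\varphi\ge0$,

$$
\mathbb E\sum_{t\in H}\varphi(H-t,t)=\sum_t\lambda(t)\,\mathbb E\varphi(H,t).
$$

**Median of means** (Lugosi & Mendelson, 2019). From $O(\zeta^{-2}\log(2/\delta'))$ independent copies of $X$, this estimator has error at most $\zeta(\mathbb EX^2)^{1/2}$ with probability at least $1-\delta'$. With common blocks, $0\le X\le X'$ implies $0\le\hat{\mathbb E}X\le\hat{\mathbb E}X'$.

Lemma 1 collects the algebra of $\equiv$.

**Lemma 1.** *We have $F\equiv F'$ if and only if $f(C[H+F])=f(C[H+F'])$ for all contexts $C$ and forests $H$. Moreover:*

*(a) $F+F\equiv F$, and $F\equiv F'$ implies $F+H\equiv F'+H$.*

*(b) Two branches are equivalent if their top nodes have the same pattern and equivalent forests below them.*

*(c) A branch whose type is outside $S^*$ is equivalent to $\emptyset$. Hence $f(T)=f(T^*)$.*

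Lemma 2 bounds what edge sampling can destroy.

**Lemma 2.** *Let $H$ keep each branch of a fixed forest $F$ independently with probability at least $1/2$. Then $\mathbb P(H\equiv F)\ge1/Q$.*

In Lemma 3, $U_s$ is the set of nodes of $T^*$ at $s$, and $m_s=\mathbb E|U_s|$. Thus $\sum_sm_s\le B$. If $m_s>0$, define the law of a typical node by

$$
\mathbb E_s\Phi=m_s^{-1}\,\mathbb E\sum_{u\in U_s}\Phi(T,u).
$$

**Lemma 3.** *Under $\mathbb E_s$, the context $C$ of $u$ and the forest $F$ below $u$ are independent, and $F$ has its Poisson law. Also*

$$
d_s(F_1,F_2)=m_s\,\mathbb E_s\big|f(C[F+F_1])-f(C[F+F_2])\big|.
$$

*If some type in $S^*$ leaves $s$, then $m_s\ge\gamma$.*

Lemma 4 controls the ratios in the algorithm.

**Lemma 4.** *If $0\le\hat v\le\hat m$, $m>0$ and $|\hat v-v|,|\hat m-m|\le\xi$, then $|\hat v/\hat m-v/m|\le2\xi/m$.*

## C Proof of Main Theorem

In an accurate run, every variable with $0\le X\le|T^*|$ is estimated within $\xi$. Since $\theta\le1/20$, we also have $\xi\le\gamma^2/(4000B)$.

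### C.1 Proof of Proposition 1

We use induction on the hop. Let $e=(s,b)$ with $s=(\ell,a)$, and write $\kappa=\kappa(a,b)$. By the induction hypothesis, the algorithm's $U_s$ is the set in Lemma 3.

By Lemma 1(c), only edges leaving $U_s$ contribute to $I(e)$. By monotonicity, the absolute value in (2) can be dropped. The terms $f(T)$ then sum to $\mathbb E[yN_e]$. For the terms $f(T\setminus w)$, apply the Mecke equation to the forest below each $u\in U_s$, given its context. The branches with top pattern $b$ have total intensity $\kappa$, so

$$
I(e)=\mathbb E[yN_e]-\kappa\,\mathbb E[y|U_s|].
$$

Given $U_s$, the count $N_e$ is Poisson with mean $\kappa|U_s|$. Hence $\mathbb EN_e^2\le(\kappa+1)^2B^2$, and both $\mathbb EN_e$ and $\mathbb E[yN_e]$ are estimated within $(\kappa+1)\xi$. Furthermore,

$$
\hat\mu_s(\top)\hat{\mathbb E}N_e-\kappa\mathbb E[y|U_s|]
=\hat\mu_s(\top)\big(\hat{\mathbb E}N_e-\kappa\hat{\mathbb E}|U_s|\big)+\kappa\big(\hat{\mathbb E}[y|U_s|]-\mathbb E[y|U_s|]\big).
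$$

Since $\mathbb EN_e=\kappa m_s$ and $\hat\mu_s(\top)\in[0,1]$, we obtain

$$
|\hat I(e)-I(e)|\le4(\kappa+1)\xi.\tag{6}
$$

Suppose $e\in S^*$. Then $m_s\ge\gamma$ and $\kappa m_s\le\mathbb E|T^*|\le B$, so $\kappa+1\le2B/\gamma$. Therefore

$$
\hat I(e)\ge\gamma-8B\xi/\gamma,\qquad\hat{\mathbb E}|U_s|\ge\gamma-\xi,\qquad\hat{\mathbb E}N_e\le B+2B\xi/\gamma,
$$

and all three tests in (3) pass.

Suppose $e\notin S^*$ and the last two tests pass. Then $m_s\ge\gamma/2-\xi$, and

$$
2B\ge\kappa m_s-(\kappa+1)\xi\ge\kappa\gamma/3-\xi.
$$

Hence $\kappa+1\le8B/\gamma$. By (6), $\hat I(e)\le32B\xi/\gamma<\gamma/2$, so $e$ is dropped. ∎

### C.2 Proof of Proposition 2

Work under $\mathbb E_s$, with the coins included. Split the forest as $F=G+H$, where $G$ consists of the branches in group 1 with symbols in $\Sigma_i$. All other branches, including those without a symbol, belong to $H$. By Lemma 3 and Poisson splitting, $C,G,H$ are independent.

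The event $\mathcal E$ depends only on $G$, and $G\equiv A$ on $\mathcal E$. Thus

$$
\mu_s(\mathcal E)=\mathbb E_sf(C[A+H]).
$$

Split further as $H=H'+H_\sigma$, where $H_\sigma$ consists of the branches in group 2 with symbol $\sigma$. The two parts are independent. By Lemma 1(a), $H+\sigma\equiv H'+\sigma$ always, and $H\equiv H'+\sigma$ whenever $H_\sigma\neq\emptyset$. Therefore

$$
\mu_s(\mathcal E\cap\{\sigma\in Z_2\})=\mathbb E_sf(C[A+\sigma+H'])=\mathbb E_sf(C[A+\sigma+H]).
$$

It follows that $W_{\mathcal E}(\sigma)=\mathbb E_s\Delta(H)$, where

$$
\Delta(H)=\mathbb E_C\big[f(C[A+\sigma+H])-f(C[A+H])\big].
$$

If $\sigma\in\mathrm{cl}(A)$, then $\Delta=0$ by Lemma 1.

Otherwise $d_s(A+\sigma,A)\ge\gamma$. The function $\Delta$ is nonnegative by monotonicity, and it depends only on the class of its argument. Given $F$, the forest $H$ keeps each branch independently with probability $1/2$ or $1$. Lemmas 2 and 3 now give

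$$
W_{\mathcal E}(\sigma)\ge\mathbb E_s\big[\Delta(F)\mathbb 1\{H\equiv F\}\big]\ge\frac{\mathbb E_s\Delta(F)}Q=\frac{d_s(A+\sigma,A)}{Qm_s}\ge\frac\gamma{QB}.\qquad∎
$$

### C.3 Proof of Proposition 3

We use induction from hop $D$ to the root. At an inactive site all forests are equivalent by Lemma 1(c), so the common name is sound. Let $s$ be active. By the induction hypothesis there are at most $LQ$ symbols at $s$.

Lemma 1(a) gives four properties of the closure:

- $A\subseteq\mathrm{cl}(A)$;
- $\mathrm{cl}(A)\equiv A$;
- $A\subseteq A'$ implies $\mathrm{cl}(A)\subseteq\mathrm{cl}(A')$;
- $A\equiv A'$ implies $\mathrm{cl}(A)=\mathrm{cl}(A')$.

In particular there are at most $Q$ closed sets, and $\mathrm{cl}(A)$ is the least closed set containing $A$.

**The transitions are exact.** By Lemmas 3 and 4, $|\hat p_s-p_s|\le2\xi/\gamma\le\theta$. So a frequent event has probability at least $\theta$, and every other tested event has probability at most $3\theta$.

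Let $\mathcal E$ be $\top$ or a frequent $\mathcal E_{i,A}$, and let $\sigma\in\Sigma$. The two groups are independent, so $p_s(\mathcal E\cap\{\sigma\in Z_2\})\ge\theta^2$. Lemma 4 gives

$$
|\hat W_{\mathcal E}(\sigma)-W_{\mathcal E}(\sigma)|\le\frac{4\xi}{\gamma\theta^2}=\frac{2\gamma}{5QB}.
$$

The pruning threshold therefore separates the two cases of Proposition 2. Taking $i=0$ gives $A_0=\mathrm{cl}(\emptyset)$.

Suppose that before step $i$, every node that is not lost has running set $\mathrm{cl}(Z_1\cap\Sigma_{i-1})$. Then $Z_1\cap\Sigma_i\equiv A+\sigma_i$ on $\mathcal E_{i,A}$. By Proposition 2, each transition recorded at this step is

$$
A\xrightarrow{\sigma_i}\mathrm{cl}(A\cup\{\sigma_i\}).
$$

The running set becomes $\mathrm{cl}(Z_1\cap\Sigma_i)$, which continues the induction on $i$. All sets in $\mathcal A_s$ are thus closed, and $|\mathcal A_s|\le Q$.

**The names are sound.** Let $F$ have name $A$. By Lemma 1, $F\equiv Z$. Every set reached by the search is the closure of a subset of $Z$, so $A\subseteq\mathrm{cl}(Z)$. Since $A$ is closed and contains $Z$, we get $A=\mathrm{cl}(Z)\equiv F$.

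**The network computes the names.** The kept children of a named node $u$ are named, and by induction their states equal their names. So $z_u(A')=0$ exactly when $Z\subseteq A'$. The least such set in $\mathcal A_s$ is $\mathrm{cl}(Z)$, the name of $u$.

**Few trees are unnamed.** Say that a node at an active site *fails* if $Z\not\subseteq\Sigma$, or if the search with labels in $Z\cap\Sigma$ reaches no superset of $Z\cap\Sigma$. If the root is unnamed, then a deepest unnamed node of $T^*$ fails.

By symmetry of the two groups, $p_s(Z\not\subseteq\Sigma)\le6LQ\theta$. There are at most $LQ^2$ events $\mathcal E_{i,A}$, so $p_s(\text{lost})\le3LQ^2\theta$.

Fix a forest whose search fails. By Lemma 2, the coins give $Z_1\cap\Sigma\equiv Z\cap\Sigma$ with probability at least $1/Q$. In that case the node is lost, since its running set would otherwise follow recorded transitions to $\mathrm{cl}(Z\cap\Sigma)$. Hence

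$$
p_s(\text{the search fails})\le Q\,p_s(\text{lost})\le3LQ^3\theta.
$$

The expected number of failing nodes in $T^*$ is therefore at most $9LQ^3\theta\sum_sm_s\le\varepsilon/2$. ∎

### C.4 Proof of Theorem 1

Stop the algorithm if a site ever has more than $Q$ sets. This never happens in an accurate run. There are then at most $D+D(LQ+2)+1$ rounds, each with $O(L^2Q^2)$ estimates. In step 4 we estimate the weights for all $\mathcal E_{i,A}$, frequent or not, so the variables of a round are fixed before its batch is drawn.

By a union bound, batches of size $O((B/\xi)^2\log(2DLQ/\delta))$ make the run accurate with probability at least $1-\delta$. Substituting $\xi$ and $\theta$ gives the stated $n$.

Proposition 1 gives (C1). Every later step inspects only nodes of $T^*$ and their children, as does the edge stage by the induction in its proof. The remaining work consists of counting and of searches in graphs with at most $Q$ vertices. This gives (C3).

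For (C2), fix a root pattern and a name, and let $p>0$ be the probability of this pair. By soundness, $f$ is constant on the corresponding trees. By Proposition 3 and Lemma 4, $\hat f$ is within $2\xi/p$ of this constant there. Each of the at most $LQ$ pairs thus contributes at most $2\xi$ to the error, and

$$
\mathbb E_T|\hat f-f|\le\varepsilon/2+2LQ\xi\le\varepsilon.\qquad∎
$$

### C.5 Proof of Corollary 1

Let each vertex with pattern $a$ draw $\mathrm{Poisson}(\kappa(a,b))$ uniformly random out-neighbors with pattern $b$. Removing repetitions gives the stated graph and does not change $f$.

Let $T^+$ consist of $T^*$ and the children of its nodes. Expose $T^+$ breadth first from each of the $n+1$ sampled vertices. Until some vertex appears twice, this process can be coupled with $n+1$ independent copies of $T^+$ under (A1), in which every node is assigned an independent uniform vertex of its pattern.

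Given $T^*$, the number of additional children is Poisson with mean at most $R|T^*|$. Hence $\mathbb E|T^+|^2\le9R^2B^2$. A union bound over pairs of nodes bounds the probability of a repeated vertex by $9(n+1)^2R^2B^2/N_{\min}$.

Without a repetition, the labels can also be coupled, because $f(T)=f(T^*)$. An accurate run reads only $T^+$, so it produces the same prediction in both models. Theorem 1 completes the proof. ∎

## D Proofs for the Explicit Family

### D.1 Proof of Theorem 2

**The networks.** Channel $c\in\{0,1\}$ records the walks below a node that complete a marked walk and have parity $c$. It records their existence under max-pooling and their number under sum-pooling. A child with the wrong pattern for its hop sends $\boldsymbol0$, and a $\star$ at hop $D$ sends $(1,0)$. Any other child passes on its vector, swapping the channels if its pattern is $1$ and its hop lies in $J$.

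Max-pooling has at most four pooled vectors. For $f_J^{\rm sum}$, all vectors with total at least two are equivalent. So $Q=4$ is valid in each case.

**The graph size.** The tree $T^*$ contains only nodes whose word of patterns is a prefix of a marked word. At hop $\ell\in[1,D-1]$, their number has mean $D$ and variance $\ell D$. At hop $D$ their number is $M=M_0+M_1$, with $\mathbb EM=1$ and $\mathbb EM^2\le3$. Minkowski's inequality gives

$$
(\mathbb E|T^*|^2)^{1/2}\le1+\sqrt2D(D-1)+\sqrt3\le2D^2.
$$

**A spine formula.** Let $\nu(\omega)$ be the expected number of walks from the root with word $\omega$. Iterating the Mecke equation gives

$$
\mathbb E\sum_{u\text{ with word }\omega}\Phi(T,u)=\nu(\omega)\,\mathbb E\Phi(T^\omega,u^\omega).\tag{7}
$$

Here $T^\omega$ is a path with word $\omega$ and endpoint $u^\omega$, with an independent Poisson forest attached at each node.

Let $\omega$ be a prefix of a marked word. The forest at the root contributes one marked walk in expectation. Each other forest contributes at most $1/D$. A Poisson forest that contributes $\lambda$ in expectation contributes none with probability at least $\exp(-\lambda)$. So the non-root forests together contribute none with probability at least $\exp(-1)$, and the same bound holds for the root forest.

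Apply (7) to complete marked words. The laws of the attached forests do not depend on the word. Hence $p:=\mathbb P(M=1)\ge\exp(-2)$, and given $M=1$ the bits of the marked walk are uniform.

Let $\mathcal C=\{(0,0),(1,0),(0,1)\}$. The root forest has the law of the forest below the root of $T$, so we obtain:

$(*)$ For each $c\in\mathcal C$, with probability at least $\exp(-3)/2$, the root forest of $T^\omega$ has even and odd counts $c$ and the other attached forests contribute nothing.

**The margin.** Each of the three rules is a function of $(M_0,M_1)$. Suppose that two ways of adding walks to existing counts $c$ give different values. Then they also do so for some $c\in\mathcal C$:

- For $f_J^{\max}$, the odd count in $c$ must be zero, and the even count is irrelevant.
- For $f_J^{\rm sum}$, the total of $c$ must be at most one.
- For $f_J^\pm$, one count in $c$ must be zero, and the other can be truncated at one.

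Different values differ by at least $1/2$.

If $d_s(F,F')>0$, then $F$ and $F'$ give different values for some prefix $\omega$ ending at $s$ and some $c\in\mathcal C$. Only the parity of $\omega$ matters. The prefixes ending at $s$ with this parity have total $\nu$-mass at least $1/8$. By (7) and $(*)$,

$$
d_s(F,F')\ge\exp(-3)/32>10^{-3}.
$$

If $I(e)>0$, take an edge of type $e$ whose deletion changes the value, and remove the marked walks through it one at a time. Some single removal changes the value. So adding one walk of that parity changes the value at some $c\in\mathcal C$. The marked words that use $e$ and have that parity have total mass at least $1/8$. On the event in $(*)$, the path is the only marked walk through its edge of type $e$, so no edge is counted twice. The same bound follows for $I(e)$.

**Part (a).** Given $M=1$, we have $f_J^{\max}=(1+\chi_J)/2$, where the functions $\chi_J=M_1-M_0$ are orthonormal under the conditional law. The trees $T_i$ have the same law for all $J$. Fix them, and let $V$ be the square-integrable part of the span of the constants and the functions $\mathsf k(T_i,\cdot)$.

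The squared projections of the $\chi_J$ onto $V$ sum to at most $n+1\le2^{D-4}$. Their average over the $2^{D-2}-1$ sets $J$ is therefore at most $1/3$. The best squared error in the span, averaged over $J$, is at least $(p/4)(2/3)>1/50$. Taking the expectation over the $T_i$ gives the claim.

**Part (b).** Given the shape of $T$, the non-root patterns are independent, with probabilities $\kappa(\cdot,b)/R$ for $R=D+1+1/D$. A given walk of length $D$ is therefore marked with probability $R^{-D}\le D^{-D}$. A union bound finishes the proof. ∎

### D.2 Proof of Theorem 3

In each case the target has the form $f_0+g_J/2$, where $f_0\in[0,1]$ does not depend on $J$.

- In (a), $f_0=\mathbb 1\{M\ge2\}+\tfrac12\mathbb 1\{M=1\}$ and $g_J=\mathbb 1\{M=1\}(M_1-M_0)$.
- In (b) and (c), $f_0=\tfrac12$ and $g_J=\mathbb 1\{M_1\ge1\}-\mathbb 1\{M_0\ge1\}$.

In all cases $|g_J|\le1$ and $\|g_J\|_2^2\ge\exp(-2)$. Exchanging the patterns $0$ and $1$ at hop $j$ preserves the law of $T$. It negates $g_J$ if $j\in J$ and fixes it otherwise. Hence the $g_J$ are pairwise orthogonal.

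Answer every query exactly for the target $f_0$. For a query $\psi$, the true answer under $J$ differs from this by $\langle\psi_1,g_J\rangle$, where $\psi_1=(\psi(\cdot,1)-\psi(\cdot,0))/2$. By Bessel's inequality, the difference exceeds $\tau$ in absolute value for at most $\tau^{-2}$ sets $J$.

Let $h$ be the output. If $h$ is within $1/60$ of the target for $J$, then

$$
\langle h-f_0,g_J\rangle\ge\exp(-2)/2-1/60>1/20.
$$

By Bessel's inequality, this holds for at most $400$ sets $J$. Therefore $q\tau^{-2}+400\ge2^{D-2}-1$. ∎

## E Proof of Useful Lemmas

**Proof of Lemma 1.** Every tree $C[H]$ has positive probability, which gives the characterization of $\equiv$. Part (a) follows from it and from invariance under duplication. For (b), apply the characterization one hop lower, with the top node of the branch as the distinguished node.

For (c), let $t$ be a branch of type $e$ with $I(e)=0$. Every tree $C[H+t]$ has positive probability, so $f(C[H+t])=f(C[H])$. Deleting such branches one at a time turns $T$ into $T^*$. ∎

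**Proof of Lemma 2.** Treat the branches of $F$ as distinct objects, and let $G\subseteq F$ be minimal with $G\equiv F$. Suppose two distinct subsets $G_1,G_2$ of $G$ are equivalent, say with $t\in G_1\setminus G_2$. Lemma 1(a) gives

$$
G-t\equiv(G-t)+G_2\equiv(G-t)+G_1\equiv G,
$$

contradicting minimality. Hence $2^{|G|}\le Q$, and $G\subseteq H$ with probability at least $1/Q$. On that event, $H\equiv H+G\equiv H+F\equiv F$. ∎

**Proof of Lemma 3.** Let $s$ be at hop $\ell$, and condition on the tree up to that hop. This determines $U_s$, and the forests below the nodes at hop $\ell$ are independent Poisson forests. That proves the first claim.

By Lemma 1(c), nodes outside $T^*$ contribute nothing to $d_s$, which gives the formula. If a type in $S^*$ leaves $s$, then some branch $t$ at $s$ is inequivalent to $\emptyset$. Hence $\gamma\le d_s(t,\emptyset)\le m_s$. ∎

**Proof of Lemma 4.** Put $\rho=\hat v/\hat m\in[0,1]$, so that $\rho\hat m=\hat v$. Then $|\rho m-v|\le\rho|m-\hat m|+|\hat v-v|\le2\xi$. ∎

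## References

- D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- A. Brutzkus, A. Globerson. An optimization and generalization analysis for max-pooling networks. *UAI*, 2021.
- B. ten Cate, M. Funk, J. C. Jung, C. Lutz. On the non-efficient PAC learnability of conjunctive queries. arXiv:2208.10255, 2022.
- T. Chen, Y. Sui, X. Chen, A. Zhang, Z. Wang. A unified lottery ticket hypothesis for graph neural networks. *ICML*, 2021.
- X. Dai, Y. Li, B. Lin, Y. Zhai. Can graph neural networks learn colorful $k$-path? arXiv:2612.05095, 2026.
- S. Du, K. Hou, R. Salakhutdinov, B. Póczos, R. Wang, K. Xu. Graph neural tangent kernel. *NeurIPS*, 2019.
- J. Frankle, M. Carbin. The lottery ticket hypothesis. *ICLR*, 2019.
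- W. Hamilton, Z. Ying, J. Leskovec. Inductive representation learning on large graphs. *NeurIPS*, 2017.
- P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *JACM*, 1994.
- B. Kiani, T. Le, H. Lawrence, S. Jegelka, M. Weber. On the hardness of learning under symmetries. arXiv:2401.01869, 2024.
- G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- H. Li, M. Wang, S. Liu, P.-Y. Chen, J. Xiong. Generalization guarantee of training graph convolutional networks with graph topology sampling. *ICML*, 2022.
- G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics*, 2019.
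- R. Nerem, S. Chen, S. Dasgupta, Y. Wang. Graph neural networks extrapolate out-of-distribution for shortest paths. arXiv:2503.19173, 2025.
- R. O'Donnell, R. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 2007.
- D. Ron, Y. Singer, N. Tishby. On the learnability and usage of acyclic probabilistic finite automata. *JCSS*, 1998.
- L. Russo. On the critical percolation probabilities. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1981.
- D. Tena Cucala, B. Cuenca Grau, B. Motik, E. Kostylev. On the correspondence between monotonic max-sum GNNs and Datalog. arXiv:2305.18015, 2023.
- S. Wittig, A. Vasileiou, R. Nerem, T. Stoll, F. Geerts, Y. Wang, C. Morris. Which algorithms can graph neural networks learn? arXiv:2602.13106, 2026.
- S. Zhang, M. Wang, P.-Y. Chen, S. Liu, S. Lu, M. Liu. Joint edge-model sparse learning is provably efficient for graph neural networks. *ICLR*, 2023. arXiv:2302.02922.
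- Z. Zhu et al. A\*Net: a scalable path-based reasoning approach for knowledge graphs. *NeurIPS*, 2023.
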